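\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\w{{\mathbf w}}
\def\J{{\mathbf J}}
\def\kl{{\rm kl}}
\def\sign{\mathop{\rm sign}}
\def\le{\leqslant}
\def\ge{\geqslant}

\title{When Bootstrap Replications Agree: Sharp Assumption-Free Bounds and Model Selection with Arbitrary Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the practice of running a procedure on $m$ bootstrap replications and keeping the conclusions on which all runs agree, as in the Bolasso. We show that unanimous conclusions are rarely reversed, for every procedure and every distribution of $n$ independent observations. With half-samples, the probability that one study is unanimous for a conclusion and an independent study is unanimous against it is at most $1/(m+1)$. With Efron's bootstrap, the worst case for large $n$ is $m^{-\gamma+o(1)}$, for an explicit constant $\gamma\in(2/3,0.681)$. Consequently, the percentile interval of any statistic at nominal tail level $\alpha$ misses some deterministic target with probability $O(\alpha^{1/3}+e^{-cn})$, and the exponent cannot exceed $1/e$. No smoothness, stability or limiting distribution is assumed. We also show that an ordinary error bound, valid near the true distribution, suffices for the consensus of signs to recover the true model, whatever the estimator and also in high dimensions.
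\end{abstract}

\section{Introduction}

Resampling is widely used to decide which findings of a data analysis deserve trust: the analysis is repeated on bootstrap replications~\cite{efron79}, and a finding is reported if it keeps reappearing. Examples include support values in phylogenetics~\cite{fels}, stability selection~\cite{mb}, and the \emph{Bolasso} of Bach~\cite{bach08}, which retains the variables selected by the Lasso in all of $m$ replications. The Bolasso is model consistent even when the Lasso is not. The proofs in~\cite{bach08,bach09} use the optimality conditions of the Lasso and a normal approximation. However, the conclusion of~\cite{bach08} suggests that the benefit is due to the bootstrap itself, and may extend to other penalties, to other losses, and to methods such as random forests. This raises a general question: what does agreement among replications guarantee when nothing is known about the procedure?

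Existing answers are of two kinds. The first restricts the statistic, through symmetry~\cite{hartigan}, smoothness~\cite{austern}, or closeness of the resampling distribution to the sampling distribution~\cite{romano,paul}. Such closeness already fails for the sample maximum~\cite{bickel}. The second kind allows any procedure, but gives no vanishing error across independent datasets when the resamples have size proportional to $n$. The error bounds of stability selection~\cite{mb,shah} do not tend to zero with $m$. Bagging makes any bounded procedure stable under deletion of one observation~\cite{soloff} (see~\cite{barber} for other perturbations), whereas a new study replaces all observations. The HulC~\cite{hulc} uses disjoint subsamples, hence of size $n/m$. Closest to our question, Sun and Melikechi~\cite{sun} study the agreement of arbitrary bagged selectors across independent datasets. Their deviation bound for selection frequencies is $\exp(-2t^2/(\tau+1/m))$, where $\tau$ is the fraction of observations in a resample, and it vanishes only if $\tau\to0$.

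In this paper, we keep $\tau$ fixed. For a binary decision, let $a_m$ be the probability that all replications say yes, and $b_m$ the probability that all say no. We show that the product $a_mb_m$ always decays polynomially in $m$, and we determine the exact worst-case exponent for every $\tau$ and for Efron's bootstrap. This yields finite-sample guarantees for the selected sets of any selector and for the bootstrap intervals of any statistic. In particular, intervals from independent studies overlap with high probability, a criterion proposed in~\cite{huggins} for bagged posteriors. A second result relates unanimous conclusions to the true parameter, and gives model consistency for general estimators.

Our proofs borrow from concentration of measure. The half-sample inequality is a two-function inequality proved by induction, in the manner of Maurey~\cite{maurey} and Talagrand~\cite{talagrand}. The exact exponent uses a sequential coupling of the type developed by Marton~\cite{marton} and Dembo~\cite{dembo}. Agreement among many noisy observers of a common source is also studied in non-interactive correlation distillation~\cite{morss,mos}, through reverse hypercontractivity. There, each of $a_m$ and $b_m$ decays when the decision is balanced. For resampling from a general distribution this is false (Section~\ref{sec:max}), which is why we consider the product.

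Section~\ref{sec:analysis} contains the assumption-free bounds, Section~\ref{sec:select} treats recovery of the true model, and Section~\ref{sec:examples} gives examples. The propositions are proved in Appendix~A.

\paragraph{Notations}
For $S\subset\{1,\dots,n\}$, $|S|$ is its cardinality and $z_S=(z_i)_{i\in S}$. Logarithms are natural, and $0\log0=0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau$ and may change from line to line. All functions are measurable.

\section{Finite-Sample Analysis of Unanimous Decisions}
\label{sec:analysis}

\subsection{Assumptions}

A replication is described by the number $N_i$ of copies of each observation, and $S=\{i:N_i>0\}$ is the set of observations it contains. We assume:
\begin{itemize}
\item[({\bf A1})] The observations $Z_1,\dots,Z_n$ are independent, with arbitrary distributions $P_1,\dots,P_n$.
\item[({\bf A2})] The $m$ replications are i.i.d.\ and independent of the data. They follow either a \emph{Bernoulli scheme}, where the $N_i$ are i.i.d.\ with $\P(N_i>0)=\tau\in(0,1)$, or \emph{the bootstrap}, where $n$ indices are drawn uniformly with replacement. For the bootstrap we set $\tau=1-1/e$.
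\end{itemize}
\emph{Half-sampling} is the Bernoulli scheme that keeps each observation with probability $1/2$. A \emph{procedure} is any function of $(N_1,\dots,N_n)$, of $Z_S$, and of a random seed drawn afresh for each replication. It may thus include preprocessing, cross-validation and stochastic optimization.

\subsection{Unanimous Decisions}

A \emph{decision} is a procedure with values in $\{\text{yes},\text{no}\}$, such as ``is variable $j$ selected?''. Let $f(s,z_s)$ be the probability of yes given $S=s$ and $Z=z$, and let $U(z)=\E f(S,z_S)$. Then
$$a_m=\E\,U(Z)^m,\qquad b_m=\E\,(1-U(Z))^m .$$
The product $a_mb_m$ is the probability that one study is unanimous for yes while an independent repetition is unanimous for no. For a given scheme, let $\varepsilon(m,n)$ be the supremum of $a_mb_m$ over all decisions and all distributions in ({\bf A1}).

\subsection{An Exact Inequality for Half-Sampling}

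For a function $F(s,z_s)$, write $\bar F(z)=\E F(S,z_S)$ for its bagged version.

\begin{proposition}\label{prop:half}
Assume ({\bf A1}) and half-sampling. If $F,G$ are positive and bounded, and $FG\ge1$ everywhere, then
\begin{equation}\label{eq:two}
\E\big[1/\bar F(Z)\big]\;\E\big[1/\bar G(Z)\big]\le1 .
\end{equation}
Moreover, $\varepsilon(m,n)\le 1/(m+1)$ for all $m,n\ge1$.
\end{proposition}

Equality holds in Eq.~(\ref{eq:two}) for $F=1/G=\exp(\sum_{i\in S}Z_i)$, with $Z_i$ bounded and symmetric. The proposition also covers uniform subsamples of a fixed size $k\le n/2-(n\log m)^{1/2}$. By Hoeffding's inequality, all $m$ of them can be drawn inside half-samples except with probability $1/m$, which gives $a_mb_m\le3/m$.

\subsection{The Exact Exponent}

Let $\kl(x)=x\log\frac x\tau+(1-x)\log\frac{1-x}{1-\tau}$ for $x\in[0,1]$. For $u,v\ge0$, define
\begin{align*}
D(u,v)&=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v},\\
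K(u,v)&=\min_{0\le r\le\min\{u,v\}}\max\{u\,\kl(r/u),\ v\,\kl(r/v)\},
\end{align*}
where a term with a zero prefactor is zero, and set
$$\gamma=\gamma(\tau)=\inf_{0\le t<1}\frac{D(t,1)}{K(t,1)}.$$
To interpret these quantities, suppose that a rare type of observation occurs $u$ times in one dataset and $v$ times in another. Then $D$ measures how improbable this is under the most favorable common distribution, while $K$ measures how hard it is for resamples of the two datasets to contain the same number of such observations. Our main result is that this situation is the worst possible one.

\begin{proposition}\label{prop:main}
Assume ({\bf A1-2}).

(a) We have $\gamma>0$ and, for all $m\ge2$ and $n\ge1$,
$$\varepsilon(m,n)\le m^{-\gamma}\exp\Big(C(\log m)^{1/2}+C\frac{(\log m)^2}{n}\Big).$$
The term in $1/n$ can be omitted for Bernoulli schemes.

(b) For every $\eta>0$ and all large enough $m$, $\liminf_{n\to\infty}\varepsilon(m,n)\ge m^{-\gamma-\eta}$. This remains true for i.i.d.\ binary observations.

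(c) We have $\gamma(1/2)=1$ and $2/3<\gamma(1-1/e)<0.681$. For the bootstrap, for all $m,n\ge1$,
\begin{equation}\label{eq:boot}
\varepsilon(m,n)\le C(m^{-2/3}+e^{-cn}).
\end{equation}
\end{proposition}

An exponential term is necessary in Eq.~(\ref{eq:boot}). If the observations are fair coins and the decision is the value of one resampled coin, then $a_m,b_m\ge2^{-n}$ for all $m$.

\subsection{Selected Sets and Intervals}

\begin{proposition}\label{prop:cover}
Assume ({\bf A1-2}) and let $\varepsilon=\varepsilon(m,n)$.

(a) Let $J_1,\dots,J_m\subset\{1,\dots,p\}$ be the outputs of any variable selector on the replications. There is a deterministic set $J_0$ such that
$$\textstyle\P\big(\bigcap_{k=1}^mJ_k\subset J_0\subset\bigcup_{k=1}^mJ_k\big)\ge1-p\,\varepsilon^{1/2}.$$

(b) Let $T_1,\dots,T_m$ be the outputs of any real-valued procedure, let $I=[\min_kT_k,\max_kT_k]$, and let $I'$ be the same interval from an independent study. There is a deterministic $\theta$ such that
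$$\P(\theta\notin I)\le2\varepsilon^{1/2},\qquad\text{and moreover}\qquad\P(I\cap I'=\varnothing)\le2\varepsilon\log(e/\varepsilon).$$

(c) For $\alpha\in(0,1/2)$, statement (b) holds for the percentile interval, whose endpoints are the $\alpha$ and $1-\alpha$ quantiles of $T_1$ given $Z$, with $\varepsilon=4\varepsilon(\lfloor1/(2\alpha)\rfloor,n)$.
\end{proposition}

Thus the bootstrap percentile interval of any statistic misses its target with probability at most $C(\alpha^{1/3}+e^{-cn})$. With half-samples, two studies give disjoint ranges with probability $O(\frac{\log m}{m})$. This is the dependence on $m$ stated in~\cite{bach08} for the selection error of the Bolasso, here with a universal constant.

The targets $J_0$ and $\theta$ depend on the distribution, the procedure, $n$, and $m$ (or $\alpha$). Without further assumptions they need not be the true support or parameter, since a procedure may ignore the data. We now turn to this issue.

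\section{Model Selection by Consensus}
\label{sec:select}

In this section, the observations are i.i.d.\ with distribution $P$, and $\tau\le2/3$, which includes half-sampling and the bootstrap. The next result shows that a conclusion is eliminated by consensus as soon as it is rare under \emph{some} nearby distribution. The distance to that distribution only affects the number of replications required.

\begin{proposition}\label{prop:transfer}
Assume ({\bf A2}). Let $P'$ be a distribution with density $1+g$ with respect to $P$, where $g\le1/2$. For any decision, let $a_1'$ be the probability that one replication says yes when the data are i.i.d.\ from $P'$, and let
$$\delta=a_1'+m^{-1/2}\exp\big(n\,\E_Pg^2\big).$$
Then, under $P$, $a_m\le\delta$ for Bernoulli schemes, and $a_m\le C(\delta^c+e^{-cn})$ for the bootstrap.
\end{proposition}

The proof tilts the resampling probabilities, an idea that goes back to~\cite{efron81}. An exponential cost in the divergence is familiar from importance sampling~\cite{cd}. Here the tilt appears only in the analysis, and $P'$ need not be known.

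Let $\w\in\mathbb R^p$ be a parameter with support $\J$, and $\hat w$ any estimator. Since $\hat w$ may have no zeros, we intersect sign patterns instead of supports (Algorithm~\ref{alg}).

\begin{algorithm}
\caption{Consensus of signs}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} data, an estimator $\hat w$, a number of replications $m$
\STATE Evaluate the estimator on $m$ replications, giving $\hat w^1,\dots,\hat w^m$
\FOR{$j=1$ {\bf to} $p$}
\STATE Let $\hat s_j$ be the common sign of $\hat w^1_j,\dots,\hat w^m_j$ if there is one, and $0$ otherwise
\ENDFOR
\STATE {\bf Output:} $\hat s$
\end{algorithmic}
\end{algorithm}

We make two further assumptions, with positive constants such that $A\ge1$, $B\sigma\ge1$ and $Bt_0\le1/2$. In applications, $P_{j,t}$ is the model in which $\w_j=0$ is replaced by $t$.
\begin{itemize}
\item[({\bf A3})] For $j\notin\J$ and $|t|\le t_0$, there is a distribution $P_{j,t}$ with density $1+g_{j,t}$ with respect to $P$, where $|g_{j,t}|\le B|t|$.
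\item[({\bf A4})] For $0<x\le t_0$, the following unconditional probabilities are at most $Ae^{-nx^2/\sigma^2}$: that of $|\hat w^1_j-\w_j|\ge x$ under $P$, for $j\in\J$; and that of $|\hat w^1_j-t|\ge x$ under $P_{j,t}$, for $j\notin\J$ and $|t|\le t_0$.
\end{itemize}
For half-sampling, ({\bf A4}) is an ordinary error bound on an i.i.d.\ sample of binomial size. It requires neither a limiting distribution nor a negligible bias.

\begin{proposition}\label{prop:select}
Assume ({\bf A2-4}). Let $w_*=\min\{t_0,\min_{j\in\J}|\w_j|\}$ and $\kappa=1/(4B^2\sigma^2)$. For Bernoulli schemes and all $m\ge2$,
$$\P(\hat s\neq\sign(\w))\le mpA\,e^{-nw_*^2/\sigma^2}+4pA\,m^{-\kappa}.$$
For the bootstrap, the last term is replaced by $Cp(Am^{-c\kappa}+e^{-cn})$.
\end{proposition}

When $p$ and the constants are fixed, Algorithm~\ref{alg} is therefore consistent as soon as $m\to\infty$ and $\log m=o(n)$. This is the range obtained in~\cite{bach08} for the Lasso. Suppose instead that $p\to\infty$ with $\log p=o(n)$, that $A$ is polynomial in $p$, and that $B,\sigma,t_0$ are fixed. Then a number of replications polynomial in $p$ recovers all signs, provided that $w_*$ exceeds a constant multiple of $(\log p/n)^{1/2}$. No threshold or variance estimate is computed, although $m$ must be taken large enough.

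\section{Examples}
\label{sec:examples}

\subsection{The sample maximum}
\label{sec:max}

Let the $Z_i$ be uniform on $[0,1]$, and let $T$ be the maximum of a replication (zero if it is empty). Consider the decision ``$T>1-\Lambda/n$''. As $n\to\infty$, we have $b_1\to e^{-\tau\Lambda}$, which can be made equal to $1/2$, while $b_m\ge(1-\Lambda/n)^n\to e^{-\Lambda}$ for all $m$. Hence a conclusion that is a coin toss on fresh data can survive any number of replications. Proposition~\ref{prop:main} says that the opposite conclusion then cannot.

The same example limits the coverage exponent. Let $k=\lceil\log(2m)/\kl(0)\rceil$ and $\Lambda=k/e$, and let $n\to\infty$. With probability $e^{-k/e}$ no observation exceeds $1-\Lambda/n$. With probability $e^{-\Lambda}\Lambda^k/k!=e^{-k/e-o(k)}$ exactly $k$ do, and then every replication contains one of them with probability at least $1-m(1-\tau)^k\ge1/2$. Any $\theta$ is missed by $I$ in one of these two cases, so that
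$$\liminf_{n\to\infty}\ \inf_\theta\P(\theta\notin I)\ge m^{-1/(e\,\kl(0))-o(1)}.$$
The best universal coverage exponent thus lies between $1/3$ and $1/e\approx0.368$ for the bootstrap, and between $1/2$ and $1/(e\log2)\approx0.531$ for half-sampling.

\subsection{Other losses and penalties}

Let $Z=(X,Y)$ with $\|X\|_\infty\le R$. In the logistic model, changing $\w_j$ by $t$ changes the log-likelihood by at most $R|t|$, so ({\bf A3}) holds with $B=2R$. In the linear model $Y=X^\top\w+\xi$, with $\E(\xi|X)=0$ and $\E(|\xi|\,|X)\ge\sigma_0>0$, take
$$g_{j,t}=tX_j\,\frac{\sign(\xi)-\E(\sign(\xi)|X)}{\E(|\xi|\,|X)}.$$
This preserves the distribution of $X$ and adds $tX_j$ to $\E(Y|X)$, so ({\bf A3}) holds with $B=2R/\sigma_0$. Neither value of $B$ depends on $p$ or on the correlations.

Now let $p$ be fixed, $\E XX^\top$ invertible and $Y$ bounded, and use half-sampling or the bootstrap. Let $\hat w$ minimize the corresponding empirical risk (logistic or square loss) plus $\mu_n\Omega(w)$, where $\Omega$ is any norm and $0<\mu_n=O(n^{-1/2})$. In this paragraph, constants depend on the model. Hoeffding's inequality (applied twice for the bootstrap) gives two facts, uniformly over $P$ and the $P_{j,t}$. The empirical risk is $c$-strongly convex on the unit ball around the parameter, except with probability $Ce^{-cn}$. Its gradient $q$ at the parameter satisfies $\P(\|q\|_2\ge x)\le Ce^{-cnx^2}$. Under strong convexity, the error is at most $C(\|q\|_2+\mu_n)$ whenever this is less than one, which proves ({\bf A4}) for small $t_0$. Proposition~\ref{prop:select} thus covers block $\ell_1$-norms and logistic classification, two extensions proposed in~\cite{bach08}.

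\section{Conclusion}

We have shown that agreement among bootstrap replications carries a guarantee for every procedure: an independent study is unlikely to agree on the opposite, and the worst-case rate is known up to subpolynomial factors. With an error bound near the true distribution, consensus also identifies the true model. Two questions remain open here. The coverage exponent of Section~\ref{sec:max} is only bracketed, and we have not tried to obtain constants in Eq.~(\ref{eq:boot}) that are useful for small $m$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:half}}

For a positive random variable $W$, bounded away from zero and infinity, let $\mathcal H(W)=1/\E[1/W]$. By the Cauchy-Schwarz inequality, $\mathcal H(W)=\min\{\E[V^2W]:\E V=1\}$. Hence $\mathcal H$ is monotone, homogeneous and superadditive. We show $\mathcal H(\bar F)\mathcal H(\bar G)\ge1$ by induction on $n$.

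For $n=1$, we may assume $G=1/F$. Let $F_0$ be the value of $F$ on the empty sample, $F_1(Z_1)$ its other value, and $V=F_0/(F_0+F_1(Z_1))$. Then $1/\bar F=2V/F_0$ and $1/\bar G=2F_0(1-V)$. The left side of Eq.~(\ref{eq:two}) is $4\,\E V\,(1-\E V)\le1$.

For $n>1$, let $\omega$ be the state of the last observation: absent ($\omega=\varnothing$), or present with value $z_n$. For fixed $\omega$, bag $F$ over the first $n-1$ indices and apply $\mathcal H$ with respect to $Z_1,\dots,Z_{n-1}$. Call the result $F'(\omega)$, and define $G'(\omega)$ likewise. The induction hypothesis gives $F'G'\ge1$. Applying superadditivity for fixed $Z_n$, and then $\mathcal H$ with respect to $Z_n$, we get
$$\mathcal H(\bar F)\ge\mathcal H\big(\tfrac12F'(\varnothing)+\tfrac12F'(Z_n)\big).$$
The same holds for $G$, and the case $n=1$ applied to $F',G'$ completes the induction.

Finally, take $F=1+mf$ and $G=(1+m(1-f))/(m+1)$, so that $FG\ge1$. Since $(1-x)^m\le1/(1+mx)$ on $[0,1]$,
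$$b_ma_m\le\E\frac1{1+mU}\;\E\frac1{1+m(1-U)}\le\frac1{m+1}.$$

\subsection{Two Lemmas}

Let $h_0(x)=x\log x-x+1$ and, for $0<\lambda\le1/2$, let $h_\lambda(x)=(\lambda+(1-\lambda)x-x^{1-\lambda})/\lambda$. These functions satisfy $h_\lambda(1)=h_\lambda'(1)=0$ and $h_\lambda''(x)=(1-\lambda)x^{-1-\lambda}$. Moreover, $h_\lambda\to h_0$ as $\lambda\to0$, and $h_{1/2}(x)=(\sqrt x-1)^2$.

\begin{lemma}\label{lem:local}
The minimizer $r(u,v)$ in the definition of $K$ is unique, and:

(i) For $t\in[0,1]$, $r=r(t,1)$ lies in $[\tau t,\min\{t,\tau\}]$, and $K(t,1)=\kl(r)$. Either $r=t$ or $t\,\kl(r/t)=\kl(r)$.

(ii) $|r(u,v)-\tau(u+v)/2|\le C(h_{1/2}(u)+h_{1/2}(v))$.

(iii) $\gamma>0$, and there is $\lambda_0\in(0,1/2]$ such that for $0<\lambda\le\lambda_0$,
$$K(u,v)\le(1+C\lambda)\,\gamma^{-1}\,(h_\lambda(u)+h_\lambda(v)).$$
\end{lemma}

\paragraph{Proof}
The problem is symmetric and homogeneous in $(u,v)$, and the case $t=0$ is immediate. For $t>0$, both $t\,\kl(r/t)$ and $\kl(r)$ decrease for $r<\tau t$ and increase for $r>\tau$. In between, the first increases strictly from zero, and the second decreases strictly and vanishes at $\tau$. The minimizer is their crossing point if one is feasible, and $t$ otherwise. This gives uniqueness and (i).

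For $t>\tau$ the two costs are equal. Expanding $\kl$ around $\tau$ gives $r-\tau t=(\tau-r)(1+O(1-t))$ as $t\to1$, hence $r-\tau(1+t)/2=O((1-t)^2)$. For $t$ bounded away from $1$ this estimate is trivial. By homogeneity, the left side of (ii) is at most $C(\sqrt u-\sqrt v)^2$, which proves (ii).

The choice $r=\tau t$ gives $K(t,1)\le\kl(\tau t)\le\frac\tau{1-\tau}(1-t)^2$, while Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
D(t,1)\ge\frac{(1-t)^2}{2(1+t)}.
\end{equation}
Hence $\gamma>0$. Choose $V>1$ with $h_0(V)/V>\gamma\,\kl(0)$, and $\lambda_0$ such that the same holds for $h_\lambda$ when $\lambda\le\lambda_0$. The ratio $h_\lambda(x)/x$ is nondecreasing for $x\ge1$. Thus, if $x=\max\{u,v\}\ge V$, the choice $r=0$ gives $\gamma K(u,v)\le\gamma\,\kl(0)x\le h_\lambda(x)$. If $u,v\le V$, we use
$$\gamma K(u,v)\le D(u,v)=h_0(u)+h_0(v)-2h_0\big(\tfrac{u+v}2\big)\le h_0(u)+h_0(v).$$
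Comparing second derivatives gives $h_0\le V^\lambda(1-\lambda)^{-1}h_\lambda$ on $[0,V]$, and (iii) follows. \hfill$\blacksquare$

\medskip
Let $\P_\tau$ and $\E_\tau$ refer to a set $S$ that contains each index independently with probability $\tau$.

\begin{lemma}\label{lem:rho}
For the bootstrap, the distribution of $S$ has a density $\rho(|S|)$ with respect to $\P_\tau$. For $n\ge C$ and $|k-n\tau|\le cn$, we have $\rho(k)\ge c\exp(-C(k-n\tau)^2/n)$.
\end{lemma}

\paragraph{Proof}
Bootstrap multiplicities are i.i.d.\ Poisson$(1)$ variables conditioned to sum to $n$. Before conditioning, $S$ has distribution $\P_\tau$. Let $Q_\theta$ be the Poisson$(\theta)$ distribution conditioned to be positive, and let $q_{\theta,k}$ be the probability that $k$ independent draws from $Q_\theta$ sum to $n$. By the formulas of Bayes and Stirling,
$$\rho(k)=\frac{q_{1,k}}{e^{-n}n^n/n!}\ge n^{1/2}q_{1,k}.$$
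The mean $\theta/(1-e^{-\theta})$ of $Q_\theta$ equals $1/\tau$ at $\theta=1$ and has a positive derivative. In the stated range, it therefore equals $n/k$ for some $\theta\in[1/2,2]$ with $|\theta-1|\le C|k-n\tau|/n$. For this $\theta$, exponential tilting gives
$$q_{1,k}=q_{\theta,k}\,e^{-k\,{\rm KL}(Q_\theta\|Q_1)}\ge q_{\theta,k}\,e^{-Ck(\theta-1)^2}.$$
By the lattice local limit theorem~\cite[Ch.~VII]{petrov}, the probability that a sum of $k$ i.i.d.\ integer variables of span one and variance $s^2$ equals its (integer) mean is $(1+o(1))(2\pi ks^2)^{-1/2}$. This is uniform over $\theta\in[1/2,2]$, because third moments are bounded and $Q_\theta(\{1\})$, $Q_\theta(\{2\})$ are bounded below. Thus $q_{\theta,k}\ge cn^{-1/2}$. \hfill$\blacksquare$

\medskip
For Bernoulli schemes we set $\rho=1$. In all cases,
\begin{equation}\label{eq:U}
U(z)=\E_\tau[\rho(|S|)f(S,z_S)],\qquad1-U(z)=\E_\tau[\rho(|S|)(1-f(S,z_S))].
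\end{equation}

\subsection{Proof of Proposition~\ref{prop:main}(a)}

Let $H=\log\frac1{a_mb_m}$. Since $a_m+b_m\le1$, we have $H\ge\log4>1$. We may assume $H\le\gamma\log m$. For the bootstrap we may also assume that $n$ is large and $(\log m)/n$ is small, as otherwise the bound exceeds one for a large enough $C$.

Let $\mu$ and $\nu$ have densities $\varphi=U^m/a_m$ and $\psi=(1-U)^m/b_m$ with respect to $P_1\otimes\dots\otimes P_n$. They are the distributions of the data given a unanimous yes and a unanimous no. By Jensen's inequality, $m\,\E_\mu(1-U)\le\E_\mu\log U^{-m}\le\log(1/a_m)$, and similarly for $\nu$. Thus
\begin{equation}\label{eq:rare}
\E_\mu(1-U)+\E_\nu U\le H/m.
\end{equation}
We construct datasets $X\sim\mu$ and $Y\sim\nu$ with a common subsample that is a plausible replication of both. The decision on this subsample must contradict one of them, and Eq.~(\ref{eq:rare}) will then bound $m$.

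\paragraph{Step 1: the coupling.}
We generate $(X_i,Y_i,S_i)$ for $i=1,\dots,n$ in turn, where $S_i$ indicates whether $i\in S$. Let $\mathcal F_i$ be the resulting filtration. Let $u_i$ be the density, with respect to $P_i$, of the $i$-th coordinate under $\mu$ given that the previous ones are $X_1,\dots,X_{i-1}$. Define $v_i$ in the same way from $\nu$ and $Y_1,\dots,Y_{i-1}$. On histories of zero density, these are set to $1$. Let
$$r_i(x)=r(u_i(x),v_i(x)),\qquad R_i=\textstyle\int r_i\,dP_i .$$
We have $R_i<1$, since $R_i=1$ would force $r_i=u_i=v_i$ a.e., whereas $r(u,u)=\tau u$.

With probability $R_i$, set $S_i=1$ and draw $X_i=Y_i$ from the density $r_i/R_i$. Otherwise, set $S_i=0$ and draw $X_i$ and $Y_i$ independently from the densities $(u_i-r_i)/(1-R_i)$ and $(v_i-r_i)/(1-R_i)$. Given $\mathcal F_{i-1}$, $X_i$ has density $u_i$ and $Y_i$ has density $v_i$. Hence $X\sim\mu$, $Y\sim\nu$ and $X_S=Y_S$.

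Equivalently, we draw $X_i$ from $u_i$, then $S_i$ with mean $\pi_i=r_i(X_i)/u_i(X_i)$, and then $Y_i$. Consider the reference process in which $\pi_i$ is replaced by $\tau$, the other draws being unchanged. Under it, $X\sim\mu$ and $S\sim\P_\tau$ are independent. The coupling has density $L=\prod_i\ell_i$ with respect to the reference process, where $\ell_i=\pi_i/\tau$ if $S_i=1$, and $\ell_i=(1-\pi_i)/(1-\tau)$ otherwise. By Eq.~(\ref{eq:U}), for any $M>0$,
$$\E\big[(1-f(S,X_S))\,1_{L\le M\rho(|S|)}\big]\le M\,\E_\mu(1-U).$$
Exchanging the roles of $X$ and $Y$ defines $L'$, with $\E[f(S,Y_S)1_{L'\le M\rho(|S|)}]\le M\,\E_\nu U$. Since $X_S=Y_S$, adding these bounds and using Eq.~(\ref{eq:rare}) gives
\begin{equation}\label{eq:key}
\P\big(\max\{L,L'\}\le M\rho(|S|)\big)\le MH/m.
\end{equation}

\paragraph{Step 2: the total deviation of the densities.}
For $0<\lambda\le1/2$, let $d_i(\lambda)=\int h_\lambda(u_i)dP_i$ and $d_i'(\lambda)=\int h_\lambda(v_i)dP_i$, which are $\mathcal F_{i-1}$-measurable. We have
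$$\E[u_i(X_i)^{-\lambda}|\mathcal F_{i-1}]=\textstyle\int u_i^{1-\lambda}dP_i=1-\lambda d_i(\lambda)\le e^{-\lambda d_i(\lambda)}.$$
Thus $\prod_iu_i(X_i)^{-\lambda}e^{\lambda d_i(\lambda)}$ has mean at most one. As $\prod_iu_i(X_i)=\varphi(X)\le1/a_m$, and similarly for $Y$,
\begin{equation}\label{eq:budget}
\E e^{\lambda\sum_id_i(\lambda)}\le a_m^{-\lambda},\qquad\E e^{\lambda\sum_id_i'(\lambda)}\le b_m^{-\lambda}.
\end{equation}
Let $\Delta_\lambda=\sum_i(d_i(\lambda)+d_i'(\lambda))$. By Eq.~(\ref{eq:budget}) and Markov's inequality, $\Delta_\lambda\le H+6/\lambda$ except with probability $2e^{-3}$. By Jensen's inequality, $\E\Delta_{1/2}\le H$.

\paragraph{Step 3: the likelihood ratios.}
We have $\ell_i\le1/\min\{\tau,1-\tau\}$. On this range, comparing second derivatives gives
$$x^{1+\lambda}\le1+(1+\lambda)(x-1)+\lambda(1+C\lambda)h_0(x).$$
Under the reference process, given $\mathcal F_{i-1}$ and $X_i$, the mean of $\ell_i$ is $1$ and the mean of $h_0(\ell_i)$ is $\kl(\pi_i)$. Under the coupling, we therefore have $\E[\ell_i^\lambda|\mathcal F_{i-1},X_i]\le1+\lambda(1+C\lambda)\kl(\pi_i)$. We integrate over $X_i$, and use $u\,\kl(r(u,v)/u)\le K(u,v)$ and Lemma~\ref{lem:local}(iii). For $\lambda\le\lambda_0$, this gives
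$$\E[\ell_i^\lambda|\mathcal F_{i-1}]\le\exp\big(\lambda(1+C\lambda)\gamma^{-1}(d_i(\lambda)+d_i'(\lambda))\big).$$
As in Step 2, $\log L\le(1+C\lambda)\Delta_\lambda/\gamma+3/\lambda$ except with probability $e^{-3}$, and the same holds for $L'$. With $\lambda=\lambda_0H^{-1/2}$, we obtain
\begin{equation}\label{eq:L}
\log\max\{L,L'\}\le H/\gamma+CH^{1/2}
\end{equation}
except with probability $4e^{-3}<1/4$.

\paragraph{Step 4: the size of the subsample.}
This step is needed only for the bootstrap. The martingale $\sum_i(S_i-R_i)$ has variance at most $n/4$, and Lemma~\ref{lem:local}(ii) gives $\sum_i|R_i-\tau|\le C\Delta_{1/2}$. Thus $\E\big||S|-n\tau\big|\le n^{1/2}+CH$. By Markov's inequality, $\big||S|-n\tau\big|\le4(n^{1/2}+CH)$ except with probability $1/4$. Our initial reductions place this in the range of Lemma~\ref{lem:rho}, which gives
\begin{equation}\label{eq:size}
\log(1/\rho(|S|))\le C+CH^2/n.
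\end{equation}

\paragraph{Step 5: conclusion.}
By Eqs.~(\ref{eq:L}) and~(\ref{eq:size}), the left side of Eq.~(\ref{eq:key}) is at least $1/2$ for $\log M=H/\gamma+CH^{1/2}+CH^2/n$. Hence $m\le2MH$. Since $1<H\le\gamma\log m$, this gives
$$\log m\le H/\gamma+C(\log m)^{1/2}+C(\log m)^2/n,$$
which is the desired bound. For Bernoulli schemes $\rho=1$, and the last term does not appear.

\subsection{Proof of Proposition~\ref{prop:main}(b)}

Fix $t\in[0,1)$ with $D(t,1)/K(t,1)<\gamma+\eta$, and let $r=r(t,1)$. Set
$$k=\lceil\log(2m)/K(t,1)\rceil,\qquad j=\lfloor tk\rfloor,\qquad\Lambda=(j+k)/2.$$
Let the $Z_i$ be i.i.d.\ Bernoulli$(\Lambda/n)$, and $W=\sum_iZ_i$. The decision is yes if and only if $\sum_{i\in S}Z_i>kr$. Given data with $W=w$, this sum is Binomial$(w,\tau)$ for Bernoulli schemes, and converges to that distribution as $n\to\infty$ for the bootstrap.

We apply Lemma~\ref{lem:local}(i) and Chernoff's bound to the binomial distribution. If $W=k$, the probability of no is at most $e^{-k\,\kl(r)}=e^{-kK(t,1)}$. If $W=j$, the probability of yes is zero when $r=t$. Otherwise, since $j\le tk$ and $r\ge\tau t$, it is at most $e^{-kt\,\kl(r/t)}=e^{-kK(t,1)}$. These bounds are at most $1/(2m)$, so in each case the replications are unanimous with limiting probability at least $1/2$. As $W$ converges to a Poisson$(\Lambda)$ variable, Stirling's formula gives
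$$\liminf_{n\to\infty}a_mb_m\ge\frac{e^{-2\Lambda}\Lambda^{j+k}}{4\,j!\,k!}=e^{-kD(t,1)-o(k)}=m^{-D(t,1)/K(t,1)-o(1)}.$$

\subsection{Proof of Proposition~\ref{prop:main}(c)}

For $\tau=1/2$, the choice $t=0$ gives $\gamma\le1$, while Proposition~\ref{prop:half} and part (b) give $\gamma\ge1$.

Let $\tau=1-1/e$. We have $D(0.05,1)<0.5268$ and $K(0.05,1)\ge\kl(0.05)>0.7744$, so $\gamma<0.681$. For the lower bound, we consider two ranges.

For $t\le0.4$, take $r=t$. The first cost is $t\,\kl(1)<0.184$, whereas $\frac32D(t,1)\ge\frac32D(0.4,1)>0.199$. For the second cost, let $\Phi(t)=\frac32D(t,1)-\kl(t)$. Then $\Phi''(t)=(1-5t)/(2t(1-t^2))$, so $\Phi$ is convex on $[0,0.2]$ and concave on $[0.2,0.4]$. Since $\Phi(0.05)>0.015$ and $|\Phi'(0.05)|<0.05$, $\Phi$ is positive on $[0,0.2]$. Since $\Phi(0.4)>0.08$, it is also positive on $[0.2,0.4]$. By compactness, the supremum of $K(t,1)/D(t,1)$ over $[0,0.4]$ is less than $3/2$.

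For $t\ge0.4$, take $r=\tau\sqrt t$, which is feasible since $\tau^2<0.4$. Both $r$ and $r/t$ lie in $[1-\tau,1]$. By Taylor's formula,
$$\frac{\kl(x)}{(x-\tau)^2}=\int_0^1\frac{(1-s)\,ds}{y_s(1-y_s)},\qquad y_s=\tau+s(x-\tau),$$
and on $[1-\tau,1]$ the integrand is largest at $x=1$. Both costs are thus at most $\kl(1)\frac{\tau^2}{(1-\tau)^2}(1-\sqrt t)^2\le1.36(1-\sqrt t)^2$. By Eq.~(\ref{eq:pinsker}), $D(t,1)\ge0.95(1-\sqrt t)^2$. As $1.36/0.95<3/2$, we conclude that $\gamma>2/3$.

Part (a) now gives $\varepsilon(m,n)\le Cm^{-2/3}$ for $\log m\le cn$. Since $\varepsilon(m,n)$ is nonincreasing in $m$, Eq.~(\ref{eq:boot}) follows.

\subsection{Proof of Proposition~\ref{prop:cover}}

(a) Put $j$ in $J_0$ if $a_m>b_m$ for the decision ``$j$ is selected''. Then $j$ violates one of the two inclusions with probability $\min\{a_m,b_m\}\le\varepsilon^{1/2}$, and we sum over $j$.

(b) Write $I=[I_-,I_+]$ and $F(t)=\P(I_+\le t)$. The decision ``$T\le t$'' gives
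\begin{equation}\label{eq:int}
F(t)\,\P(I_->t)\le\varepsilon\quad\text{for all }t.
\end{equation}
Let $\theta=\inf\{t:F(t)>\varepsilon^{1/2}\}$, so that $\P(I_+<\theta)\le\varepsilon^{1/2}$. Letting $t$ decrease to $\theta$ in Eq.~(\ref{eq:int}) gives $\P(I_->\theta)\le\varepsilon^{1/2}$. Next, $F(I_+)$ is stochastically larger than a uniform variable, so
$$\P(I_-'>I_+)\le\E\min\{1,\varepsilon/F(I_+)\}\le\int_0^1\min\{1,\varepsilon/x\}\,dx=\varepsilon\log(e/\varepsilon).$$
The other ordering of $I$ and $I'$ is symmetric.

(c) Let $m=\lfloor1/(2\alpha)\rfloor$, so that $(1-\alpha)^m\ge1/2$. For the decision ``$T\le t$'', the percentile interval satisfies $\P(I_+\le t)\le\P(U\ge1-\alpha)\le2a_m$ and $\P(I_->t)\le\P(U\le\alpha)\le2b_m$. Thus Eq.~(\ref{eq:int}) holds with the stated $\varepsilon\le1$. The claim is trivial if $\varepsilon=1$, and follows as in (b) otherwise.

\subsection{Proof of Proposition~\ref{prop:transfer}}

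Let $Z\sim P^{\otimes n}$ and $S\sim\P_\tau$ be independent, and define
$$L=\prod_{i\in S}(1+g(Z_i))\prod_{i\notin S}\Big(1-\frac\tau{1-\tau}g(Z_i)\Big).$$
Since $\tau\le2/3$ and $-1\le g\le1/2$, we have $L\ge0$. Moreover,
$$\E[L|Z]=\E[L|S]=1,\qquad\E L^2=\Big(1+\frac\tau{1-\tau}\E_Pg^2\Big)^n\le e^{2n\E_Pg^2}.$$
Weighting by $L$ thus preserves the distributions of $Z$ and of $S$, while it makes $Z_S$ an i.i.d.\ sample from $P'$ given $S$. Writing $\rho$, $f$ and $U$ for $\rho(|S|)$, $f(S,Z_S)$ and $U(Z)$, we get $a_m=\E[LU^m]$ and $a_1'=\E[\rho Lf]$. Let $\tilde\rho=\min\{\rho,1\}$. By the Cauchy-Schwarz inequality and Eq.~(\ref{eq:U}),
\begin{align*}
\E[\tilde\rho LU^m]&\le\E[\rho Lf]+\E[\tilde\rho LU^m(1-f)]\\
&\le a_1'+(\E L^2)^{1/2}\big(\E[U^{2m}(1-U)]\big)^{1/2}\le\delta,
\end{align*}
because $x^{2m}(1-x)\le1/m$ on $[0,1]$. For Bernoulli schemes, $\tilde\rho=1$ and we are done. For the bootstrap, we may assume $\delta<1$ and $n$ large. Since $\E[L|S]=1$,
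$$a_m\le\delta^{-1/2}\,\E[\tilde\rho LU^m]+\P_\tau(\rho<\delta^{1/2})\le\delta^{1/2}+\P_\tau(\rho<\delta^{1/2}).$$
By Lemma~\ref{lem:rho} and Hoeffding's inequality for $|S|$, the last probability is at most $C(\delta^c+e^{-cn})$.

\subsection{Proof of Proposition~\ref{prop:select}}

If $\hat s_j\neq\sign(\w_j)$ for some $j\in\J$, then $|\hat w_j^k-\w_j|\ge w_*$ for some $k$. By ({\bf A4}) and a union bound, this has probability at most the first term.

Let $x=(\log m/(4nB^2))^{1/2}$. If $x>t_0$, the first term exceeds one because $B\sigma\ge1$, so we assume $x\le t_0$. For $j\notin\J$, apply Proposition~\ref{prop:transfer} to the decision ``$\hat w_j>0$'' with $P'=P_{j,-x}$. By ({\bf A3-4}),
$$\delta\le Ae^{-nx^2/\sigma^2}+m^{-1/2}e^{nB^2x^2}=Am^{-\kappa}+m^{-1/4}\le2Am^{-\kappa}.$$
Proposition~\ref{prop:transfer} then bounds $\P(\hat s_j=1)$, and the same argument with $P_{j,x}$ bounds $\P(\hat s_j=-1)$. Summing over $j\notin\J$ completes the proof.

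\end{document}
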